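# A Direct Proof of the Distribution Equivalence Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a risk-sensitive policy computed in a model remains optimal in the environment. The main theorem of Kastner, Erdogdu and Farahmand (2023) guarantees this for every risk measure, provided that the model reproduces the return distribution of every policy. We prove the theorem in full with one inequality and two substitutions. The published argument is already short, so the saving is modest. Our proof removes the argument by contradiction, the choice of a witness state, and an auxiliary optimal policy whose existence is not among the hypotheses. The same line covers models that match only some statistics of the return, and we give converses showing when the matching conditions are necessary.

## 1 Introduction

A model-based reinforcement learning agent optimizes its policy in a model and then acts in the environment. Learnt models are rarely exact, so one would like to know which errors are harmless. The answer depends on the objective, which may be the mean of the return or a risk-sensitive quantity such as its conditional value at risk.

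For the mean, this question is the subject of decision-aware model learning. Farahmand et al. (2017) proposed measuring model error through its effect on value functions. Grimm et al. (2020) grouped models by their Bellman updates, and Grimm et al. (2021, Proposition 4) showed that a model with the correct value function for every policy yields optimal policies. Kastner et al. (2023) carried this programme over to risk measures. Their main result, Theorem 4.3, says that a model with the correct return distribution for every policy yields optimal policies for all risk measures.

Their proof is the closest earlier work, and it is the only proof of that theorem we know of. It compares the policy found in the model with an optimal policy of the environment, and derives a contradiction. For a general risk measure, however, an environment may have no optimal policy.

This note addresses the following question: *can optimality be transferred from the model without referring to an optimum of the environment?* It can, because the two optimization problems have the same objective function. This kind of substitution is standard, and we claim no credit for the idea. Lumbreras et al. (2026, Theorem 10) use it for expected returns in exact world models. Latha et al. (2026) use the fact that equal laws have equal risk in relating robust decision processes to games. Our contributions are as follows:

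- We give a one-line proof of the theorem of Kastner et al. that uses only the definitions (Section 3).
- We show that, for planning from a given state, the matching condition is also necessary unless all policies have the same true return distribution there (Section 3).
- We apply the same line to statistical functionals, which removes a linearity assumption, and we prove a converse for functionals with convex level sets (Section 4).

Only the first item is needed for the main theorem.

### Notation

The set of probability measures on $\mathcal Z$ is $\mathscr P(\mathcal Z)$, and $\delta_z$ is the point mass at $z$. A set of measures is *convex* if, whenever it contains $\nu$ and $\nu'$, it contains $p\nu+(1-p)\nu'$ for all $p\in[0,1]$.

## 2 Background

We work in the setting of Kastner et al. (2023). A Markov decision process (MDP) has states $\mathcal X$, actions $\mathcal A$, a discount factor $\gamma\in[0,1)$, and kernels for rewards and transitions. We write $\mathbf\Pi$ for the set of stationary Markov policies $\pi:\mathcal X\to\mathscr P(\mathcal A)$. Neither $\mathcal X$ nor $\mathcal A$ has to be finite.

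### 2.1 Models and return distributions

A *model* $m$ is a choice of the two kernels. The true model is $m^*$, and $\mathcal M$ is an arbitrary class of candidate models. The *return distribution* $\eta^\pi_m(x)$ is the law of $\sum_{t\ge0}\gamma^tR_t$, where $R_t$ is the reward at time $t$ when $\pi$ is run in $m$ from the state $x$ (Bellemare et al., 2023). We abbreviate $\eta^\pi_{m^*}$ to $\eta^\pi$.

**Definition 2.1** (Kastner et al., 2023)**.** The class of *proper distribution equivalent* models is
$$
\mathcal M^\infty_{\rm dist}(\mathbf\Pi)=\{\tilde m\in\mathcal M:\ \eta^\pi_{\tilde m}(x)=\eta^\pi(x)\ \text{ for all }\pi\in\mathbf\Pi,\ x\in\mathcal X\}.
$$

### 2.2 Risk-sensitive planning

A *risk measure* is any map $\rho$ from a subset of $\mathscr P(\mathbb R)$ to $[-\infty,\infty)$. A policy $\tilde\pi\in\mathbf\Pi$ is *optimal for $\rho$ in $m$* if it attains $\max_{\pi\in\mathbf\Pi}\rho(\eta^\pi_m(x))$ at every state, that is, if
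$$
\rho\big(\eta^{\tilde\pi}_m(x)\big)\ \ge\ \rho\big(\eta^\pi_m(x)\big)\qquad\text{for all }\pi\in\mathbf\Pi,\ x\in\mathcal X. \tag{1}
$$
As in Kastner et al., return distributions are understood to exist and to lie in the domains of the functionals applied to them.

## 3 Planning with distribution equivalent models

Condition (1) depends on the model only through its return distributions. These are exactly the objects that Definition 2.1 fixes.

**Theorem 3.1** (Kastner et al., 2023, Theorem 4.3)**.** *For every risk measure $\rho$ and every $\tilde m\in\mathcal M^\infty_{\rm dist}(\mathbf\Pi)$, each policy that is optimal for $\rho$ in $\tilde m$ is optimal for $\rho$ in $m^*$.*

*Proof.* If $\tilde\pi$ is optimal in $\tilde m$, then for all $\pi\in\mathbf\Pi$ and $x\in\mathcal X$,
$$
\rho\big(\eta^{\tilde\pi}(x)\big)=\rho\big(\eta^{\tilde\pi}_{\tilde m}(x)\big)\ \ge\ \rho\big(\eta^{\pi}_{\tilde m}(x)\big)=\rho\big(\eta^{\pi}(x)\big), \tag{2}
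$$
where the equalities are Definition 2.1 and the inequality is (1). ∎

**Comparison with the published proof.** The argument of Kastner et al. (2023, Appendix C.2) has four steps:

1. Choose a policy $\pi^*$ that is optimal in $m^*$.
2. Suppose that $\tilde\pi$ is not optimal in $m^*$.
3. Use the optimality of $\pi^*$ to find a state where it strictly beats $\tilde\pi$.
4. Move this inequality into $\tilde m$ to obtain a contradiction.

Our proof keeps only the substitution in the last step. Dropping the first step also closes a small gap. Optimal stationary policies need not exist, as Kastner et al. note in their Section 2.3, and their proof does not show that $\pi^*$ exists. In (2) the competitor is arbitrary, so the existence of an optimum in $m^*$ is part of the conclusion. Exchanging the two models shows moreover that their sets of optimal policies are equal.

**Necessity of the hypothesis.** One may ask whether a weaker condition on the model would serve. Call a policy *optimal from $x$* if it satisfies (1) at the single state $x$. By (2), agreement of the return distributions at $x$ transfers optimality from $x$. The converse holds whenever the choice of policy matters at $x$. This and the remaining results are proved in Appendix A.

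**Proposition 3.2.** *Fix a model $\tilde m$ and a state $x$ such that $\pi\mapsto\eta^\pi(x)$ is not constant. Suppose that, for every risk measure, each policy optimal from $x$ in $\tilde m$ is optimal from $x$ in $m^*$. Then $\eta^\pi_{\tilde m}(x)=\eta^\pi(x)$ for all $\pi\in\mathbf\Pi$.*

## 4 Planning with statistical functionals

A model intended for a single risk measure can match less than the whole distribution. A *sketch* is a map $\psi$ from a subset of $\mathscr P(\mathbb R)$ to $\mathbb R^k$ (Rowland et al., 2019; Bellemare et al., 2023). Following Kastner et al., a model $\tilde m$ is *proper $\psi$ equivalent* if $\psi(\eta^\pi_{\tilde m}(x))=\psi(\eta^\pi(x))$ for all $\pi\in\mathbf\Pi$ and $x\in\mathcal X$. We write $\Omega$ for the intersection of the domains of $\psi$ and $\rho$.

**Definition 4.1.** A sketch $\psi$ *suffices for* $\rho$ if, for every MDP and every proper $\psi$ equivalent model of it, each policy optimal for $\rho$ in the model is optimal for $\rho$ in the MDP.

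We say that $\psi$ has *convex level sets* if $\{\nu\in\Omega:\psi(\nu)=s\}$ is convex for every $s$. This condition is familiar from the theory of elicitation (Osband, 1985; Gneiting, 2011). When $\Omega$ is convex, it holds for every sketch of the form $\psi_i(\nu)=\int f_i\,d\nu$, and in particular for moments.

**Proposition 4.2.** *If $\rho=g\circ\psi$ on $\Omega$ for some function $g$, then $\psi$ suffices for $\rho$. If $\psi$ has convex level sets, the converse holds as well.*

The case of affine $g$ in the first statement is Proposition 5.10 of Kastner et al. Nonlinear $g$ already arises for a standard objective.

**Example 4.3.** Let $\psi=(\mu_1,\mu_2)$ consist of the first two moments, and let $\lambda>0$. The mean-variance criterion is $\mu_1-\lambda(\mu_2-\mu_1^2)$. It is a non-affine function of $\psi$, and Proposition 4.2 shows that $\psi$ suffices for it.

**Remark 4.4.** Let $\psi$ be the mean, and let $\Omega$ be convex. Proposition 4.2 then says that proper value equivalence suffices exactly for the risk measures that are functions of the mean. Proposition 3.1 of Kastner et al. states the necessity, and adds that the function must be increasing. That addition has to be dropped, because the mean suffices for $\rho=-\mu_1$.

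## 5 Conclusion

A proper distribution equivalent model poses the same optimization problem as the environment, whatever the risk measure. Writing this out proves the theorem of Kastner et al. in one line, with no assumption that the environment has an optimal policy. The same line applies to every function of a sketch. For sketches with convex level sets, these are all the risk measures for which the guarantee holds.

## References

Bellemare, M. G., Dabney, W., and Rowland, M. *Distributional Reinforcement Learning*. MIT Press, 2023.

Farahmand, A.-m., Barreto, A., and Nikovski, D. Value-aware loss function for model-based reinforcement learning. In *Artificial Intelligence and Statistics*, 2017.

Gneiting, T. Making and evaluating point forecasts. *Journal of the American Statistical Association*, 2011.

Grimm, C., Barreto, A., Singh, S., and Silver, D. The value equivalence principle for model-based reinforcement learning. In *Advances in Neural Information Processing Systems*, 2020.

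Grimm, C., Barreto, A., Farquhar, G., Silver, D., and Singh, S. Proper value equivalence. In *Advances in Neural Information Processing Systems*, 2021.

Kastner, T., Erdogdu, M. A., and Farahmand, A.-m. Distributional model equivalence for risk-sensitive reinforcement learning. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2307.01708.

Latha, D., Reji, D., Zikelic, D., and Krishna, S. Reward objectives for robust (PO)MDPs: A law-preserving equivalence with (partially observable) games. arXiv:2610.26568, 2026.

Lumbreras, J., Ma, H., Thompson, J., and Gu, M. An irreducible quantum advantage in aligning world models with reality. arXiv:2608.19779, 2026.

Marthe, A., Garivier, A., and Vernade, C. Beyond average return in Markov decision processes. arXiv:2310.20266, 2023.

Osband, K. H. *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley, 1985.

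Rowland, M., Dadashi, R., Kumar, S., Munos, R., Bellemare, M. G., and Dabney, W. Statistics and samples in distributional reinforcement learning. In *International Conference on Machine Learning*, 2019.

## A Proofs

Theorem 3.1 was proved in full in Section 3 and depends on nothing below.

### A.1 Section 3 proofs

**Proposition 3.2.** *Fix a model $\tilde m$ and a state $x$ such that $\pi\mapsto\eta^\pi(x)$ is not constant. Suppose that, for every risk measure, each policy optimal from $x$ in $\tilde m$ is optimal from $x$ in $m^*$. Then $\eta^\pi_{\tilde m}(x)=\eta^\pi(x)$ for all $\pi\in\mathbf\Pi$.*

*Proof.* Suppose that $\eta^\pi_{\tilde m}(x)\ne\eta^\pi(x)$ for some $\pi$. Let $\rho$ take the value $-1$ at $\eta^\pi(x)$ and $0$ at every other probability measure. In $\tilde m$, the policy $\pi$ scores $0$ from $x$, so it is optimal from $x$. In $m^*$ it scores $-1$, while some policy has a different return distribution at $x$ and scores $0$. This contradicts the hypothesis. ∎

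### A.2 Section 4 proofs

**Proposition 4.2.** *If $\rho=g\circ\psi$ on $\Omega$ for some function $g$, then $\psi$ suffices for $\rho$. If $\psi$ has convex level sets, the converse holds as well.*

*Proof.* Let $\rho=g\circ\psi$, and let $\tilde m$ be proper $\psi$ equivalent. Applying $g$ to the identity $\psi(\eta^\pi_{\tilde m}(x))=\psi(\eta^\pi(x))$ gives $\rho(\eta^\pi_{\tilde m}(x))=\rho(\eta^\pi(x))$ for all $\pi$ and $x$. Hence (2) holds for every $\tilde\pi$ that is optimal in $\tilde m$.

For the converse we adapt the two-action example in the proof of Proposition 3.1 of Kastner et al. Suppose that $\rho$ is not a function of $\psi$ on $\Omega$. Then there are $\nu,\nu'\in\Omega$ with
$$
\psi(\nu)=\psi(\nu')\qquad\text{and}\qquad\rho(\nu)<\rho(\nu').
$$
Take one state, two actions $a$ and $b$, and $\gamma=0$. In $m^*$, let $a$ have reward law $\nu$ and let $b$ have reward law $\nu'$. In $\tilde m$, let both actions have reward law $\nu$.

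The policy that plays $a$ with probability $p$ has return distribution $p\nu+(1-p)\nu'$ in $m^*$ and $\nu$ in $\tilde m$. By convexity these lie in the same level set of $\psi$, so $\tilde m$ is proper $\psi$ equivalent. Every policy is optimal in $\tilde m$, including the one that always plays $a$. In $m^*$ that policy is strictly worse than always playing $b$. Thus $\psi$ does not suffice for $\rho$. ∎

## B Other classes of policies

The chain (2) uses neither stationarity nor the Markov property. Let $\Pi$ be any set of policies, possibly history-dependent, and suppose that $\eta^\pi_{\tilde m}=\eta^\pi$ for all $\pi\in\Pi$. Then (2) transfers optimality within $\Pi$ from $\tilde m$ to $m^*$.

The chain also involves only two policies at a time. If one policy in $\Pi$ scores at least as well as another at every state of $\tilde m$, it therefore does so at every state of $m^*$. For $\Pi=\mathbf\Pi$ this is the domination result in Appendix D of Kastner et al., which needs no separate proof.

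## C Limitations and future work

Theorem 3.1 is due to Kastner et al., and our contribution to it is only the shorter argument. That argument gives no method for learning an equivalent model or for planning in one. For the limits of dynamic programming with general objectives, see Marthe et al. (2023).

The converses also have restrictions. Proposition 3.2 concerns optimality from one state, and the converse in Proposition 4.2 assumes convex level sets. We have not determined which risk measures an arbitrary sketch suffices for.
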